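# Learning Curves for a Markov Decision Process with Local Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs algorithm tests every policy of a Markov decision process on an independent walk of $T$ steps and returns the apparent best. We ask where in the state space the returned policy is correct. We study the EXPLORE/MINE problem of Saul and Singh, with independent, bounded, atomless rewards, when exploration moves to a neighbor on a torus with $N=L^d$ states, $d\ge2$. This change alters no policy's value, yet the algorithm learns nothing at any fixed ratio $T/N$. Learning occurs at $T\asymp NL^2$. On that scale the output is optimal, up to $o(N)$ errors, inside a region that solves a shape optimization problem, and it resembles coin tossing outside. The region starts as a ball, and its limiting volume jumps to the whole space at a finite critical time. Apart from the unit of time, this evolution does not depend on the reward distribution. An analogous description holds for symmetric transitive exploration kernels that satisfy a condition on return probabilities.

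## 1 Introduction

A learning curve records how much return an agent loses by acting on limited statistics. It does not record where the agent's mistakes lie. One expects them in states where the available actions are nearly equally good. We show that they can instead be arranged by location, with even delicate decisions made correctly in one region and even obvious ones guessed elsewhere.

Our setting comes from Saul and Singh [1], who adapted the statistical mechanics of learning [2] to Markov decision processes (MDPs) with undiscounted rewards. Their agent either mines its current state or explores by jumping to a uniformly random state. They bounded the regret of the Gibbs algorithm by a function of $\alpha=T/N$, which decays as $\alpha^{-2/3}$ for uniform rewards. They argued that $N$ is the natural unit of time, and expected the rate to depend on the reward distribution.

Their example permits a controlled experiment. If the uniform jump is replaced by a step of any irreducible symmetric random walk, every policy keeps its value. The optimal policy and the entropy of policy space are therefore unchanged. Only the estimation errors differ.

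Existing theory says little about the outcome. Concentration for reversible chains [3] and a union bound give regret $O(\sqrt{Nt_{\rm rel}/T})$, where $t_{\rm rel}$ is the relaxation time. Guarantees for policy search with shared randomness [4] and for random-walk exploration [5] are also upper bounds. Minimax rates for average-reward MDPs are known up to logarithms [6, 7], but they concern worst-case MDPs and algorithms with a generative model. None of these results describes the policy that is selected.

We obtain such a description. On tori of dimension at least two, it yields the exact limiting learning curve at all but countably many values of $T/(Nt_{\rm rel})$. The regret is bounded away from zero below a critical value and vanishes above it. This is a first-order transition to perfect learning, like that of the binary perceptron [8], but its cause is geometric.

Several ideas are borrowed. The competition between volume and Dirichlet eigenvalue is that of Donsker and Varadhan [9]. Its localization effects were established by Bolthausen [10] and Sznitman [11], whose coarse graining of obstacles inspires our Lemma 1. Maximizing over exponentially many independent scores is the theme of the random energy model [12], and a related transition for walks among obstacles appears in [13]. We also use a corrector [14] in an exponential substitution familiar from the parabolic Anderson model [15]. Our model has no prescribed obstacles and no penalty on the range of the walk. We must show that selection among policies creates such a penalty, and that the random rewards do not overwhelm it.

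Section 2 defines the model. Section 3 organizes policies by the regions in which they are correct, and section 4 computes the probabilities of large estimation errors. Section 5 combines these to obtain the learning curves. Section 6 lists open questions, and the appendix proves the main eigenvalue estimate.

## 2 Markov Decision Processes

We write $\langle w\rangle=N^{-1}\sum_iw_i$ and $\|w\|^2=\langle w^2\rangle$. Products of vectors are taken coordinatewise. Limits are as $N\to\infty$, and $C$ denotes constants independent of $N$.

### 2.1 Example

Fix $\Delta\in(0,1)$ and an atomless distribution $\rho$ on $[0,1]$ with mean $\bar r$. The rewards $r_1,\dots,r_N$ are drawn independently from $\rho$ and then held fixed.

The exploration kernel $K$ is an irreducible symmetric stochastic matrix. We assume that it is *transitive*: any state can be sent to any other by a permutation preserving $K$. A policy $\pi=(a_i)\in\{0,1\}^N$ earns $a_ir_i$ in state $i$ and has transition matrix

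$$P^\pi_{ij}=\Delta a_i\delta_{ij}+(1-\Delta a_i)K_{ij}.$$

Thus $a_i=1$ means MINE and $a_i=0$ means EXPLORE. The choice $K_{ij}=1/N$ is the model of [1]. By *the torus* we mean simple random walk on $(\mathbb Z/L\mathbb Z)^d$.

**Value functions.** Put $\tau_i=1/(1-\Delta a_i)$. The matrix

$$\tau_iP^\pi_{ij}=(\tau_i-1)\delta_{ij}+K_{ij}\tag{1}$$

is symmetric, so the stationary distribution is proportional to $\tau$. For every $K$, the expected return per unit time is therefore

$$v^\pi=\frac{\omega^\pi}{1-\Delta+\Delta\mu^\pi},\qquad \mu^\pi=\langle a\rangle,\quad\omega^\pi=\langle ar\rangle.\tag{2}$$

**Optimal policy.** Let $v^*\in(0,1)$ be the unique number for which

$$f_i=\max\Big\{\frac{r_i-v^*}{1-\Delta},\,-v^*\Big\}$$

has expectation zero. Let $\pi^*$ mine exactly when $r_i>\Delta v^*$. For any policy, let $W$ be the set of states where it differs from $\pi^*$, and put $u_i=a_ir_i-v^*$. Then

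$$\tau u=f-g\mathbf 1_W,\qquad g_i=\frac{|r_i-\Delta v^*|}{1-\Delta}.\tag{3}$$

Since $v^\pi-v^*=\langle\tau u\rangle/\langle\tau\rangle$, both $v^{\pi^*}$ and $\max_\pi v^\pi$ tend to $v^*$ in probability. We call $\pi^*$ optimal and mark its quantities with a star. Set

$$\mu^*=\mathbb E a_i^*,\qquad \omega^*=\mathbb E[a_i^*r_i],\qquad m=\mathbb E\tau_i^*.$$

A policy that follows $\pi^*$ on a fixed fraction $x$ of the states and tosses coins elsewhere has limiting value

$$V(x)=\frac{x\omega^*+(1-x)\bar r/2}{1-\Delta+\Delta[x\mu^*+(1-x)/2]}.$$

This function increases strictly from the value of guessing, $V(0)$, to $V(1)=v^*$.

### 2.2 Gibbs learning

Each policy generates an independent walk $i_1,i_2,\dots$ from a uniform initial state. Its score is $\hat v^\pi=T^{-1}\sum_{t=1}^Ta_{i_t}r_{i_t}$. The output $\pi^{\rm gibbs}$ has the largest score, with ties broken uniformly at random. We denote its true value by $v^{\rm gibbs}$. The ratio $\alpha=T/N$ may grow with $N$.

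### 2.3 Exploration kernels

Let

$$\mathcal E(\phi)=\langle\phi\,(I-K)\phi\rangle=\frac1{2N}\sum_{ij}K_{ij}(\phi_i-\phi_j)^2.$$

For a nonempty set $D$, the Dirichlet eigenvalue $\lambda(D)$ is the minimum of $\mathcal E(\phi)$ over vectors supported in $D$ with $\|\phi\|=1$. Let $\lambda_1=1/t_{\rm rel}$ be the smallest nonzero eigenvalue of $I-K$.

The heat kernel $H_t=e^{-t(I-K)}$ has constant diagonal $p(t)$. This function decreases, bounds all entries of $H_t$, and is at least $\max(1/N,e^{-t})$. Define

$$s=\frac{\alpha}{(\ln N)^6},\qquad G=\int_0^\alpha p(t)\,dt,\qquad J=\int_s^\alpha p(t)\,dt,\qquad q=\ln\big(eNp(s)\big).$$

Except in section 5.3, we assume

$$s\ge1\qquad\text{and}\qquad qJ/G\to0.\tag{R}$$

Informally, most of the returns that a walk makes to its starting point by time $\alpha$ occur early.

On the torus, $p(t)\asymp N^{-1}+(1+t)^{-d/2}$, and (R) holds in the following cases.

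- If $d\ge3$ and $N^\delta\le\alpha\le N^{1-\delta}$ for a fixed $\delta>0$, then $G\asymp1$, $q=O(\ln N)$, and $J$ decays as a power of $N$.
- If $d=2$ and $\alpha\asymp N$, then $G\asymp\ln N$, while $q$ and $J$ are $O(\ln\ln N)$.

In particular, (R) holds at $\alpha\asymp L^2$ for every $d\ge2$.

From $G\le s+J$ and the monotonicity of $p$, condition (R) gives, for large $N$,

$$1-o(1)\le G\le2s,\qquad sp(2s)\le J,\qquad \alpha p(\alpha)\le2J,\qquad qp(2s)\to0.\tag{4}$$

## 3 Policy space

There are $2^{N-|D|}$ policies that agree with $\pi^*$ on $D$. Each behaves exactly like $\pi^*$ as long as its walk stays in $D$. We will see that staying for the whole trial has probability about $e^{-T\lambda(D)/m}$. Thus about $2^{N(1-F(D))}$ of these policies finish their trials without revealing a mistake, where

$$F(D)=\frac{|D|}N+b\,\frac{\lambda(D)}{\lambda_1},\qquad b=\frac{T}{(m\ln2)\,N\,t_{\rm rel}}.\tag{5}$$

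This suggests that the winner comes from a region that minimizes $F$. Write $F_{\min}$ for the minimum. The whole state space has $F=1$, so $F_{\min}\le1$.

**Entropy.** A union bound over all $2^N$ regions would destroy this count. The next lemma reduces the regions to a family of negligible entropy.

**Lemma 1.** *Assume (R), and fix $B>0$ and $\delta\in(0,1/2)$. There is a deterministic family $\mathcal D$ of $e^{o(N)}$ nonempty sets with the following property. Whenever $\chi\ge0$, $\|\chi\|=1$ and $\alpha\mathcal E(\chi)\le B$, some $D\in\mathcal D$ satisfies*

$$(1-\delta)^2\lambda(D)\le\mathcal E(\chi),\qquad \frac{|D\cap W|}N\le\Big(\delta+\frac{\|\mathbf 1_W\chi\|}\delta\Big)^2\quad\text{for all sets }W.$$

*Proof.* Since $\operatorname{tr}H_{2s}=Np(2s)$, the matrix $I-K$ has at most $eNp(2s)=o(N)$ eigenvalues below $1/(2s)$. Every admissible $\chi$ lies within $\sqrt{2sB/\alpha}=o(1)$ of the unit ball in the span of their eigenvectors. The admissible vectors can therefore be covered by $e^{o(N)}$ closed balls of diameter $\delta^2$.

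In each ball that contains an admissible vector, choose one, $\chi'$, that minimizes $\mathcal E$. Put $D=\{\chi'>\delta\}$ in $\mathcal D$.

Let $\chi$ be admissible and in the same ball. The vector $(\chi'-\delta)_+$ is supported in $D$, has norm at least $1-\delta$, and has energy at most $\mathcal E(\chi')\le\mathcal E(\chi)$. This proves the first inequality. The second follows from

$$\delta\sqrt{|D\cap W|/N}\le\|\mathbf 1_W\chi'\|\le\|\mathbf 1_W\chi\|+\delta^2.\qquad\square$$

## 4 Estimation errors

Counting the policies that conceal their mistakes does not identify the winner. A walk could also gain by finding a region with unusually good rewards, or with unusually variable returns. We show that under (R) the fluctuations of the return have the same rate function in every relevant region.

### 4.1 Large deviations

Define the deterministic quantities

$$\gamma=2\,\mathbb E[f_i^2]\Big(G-\int_\alpha^{2\alpha}p(t)\,dt\Big),\qquad \kappa=\mathbb E[f_i^2/\tau_i^*],\qquad\sigma^2=\frac{\gamma-\kappa}m.$$

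By (4), $\gamma=(2+o(1))G\,\mathbb E f_i^2$. Also $0<\kappa\le\mathbb Ef_i^2$, so $\sigma^2\asymp G$ and $\sigma^2/\alpha\to0$. For a fixed real $\theta$, put

$$Y^\pi=\frac{\sqrt\alpha}{\sigma}(\hat v^\pi-v^*),\qquad\psi=\frac\theta{\sigma\sqrt\alpha}.$$

Then $\psi\sum_{t\le T}u_{i_t}=N\theta Y^\pi$.

Let $\exp z^\pi_D$ be the spectral radius of the transfer matrix $(e^{\psi u_i}P^\pi_{ij})_{i,j\in D}$. We omit $D$ when it is the whole space. By (1), this nonnegative matrix is conjugate to a symmetric one, through a diagonal matrix whose entries are bounded above and below. Hence

$$\exp z^\pi_D=\max_{\phi}\frac{\langle\tau\phi^2\rangle-\mathcal E(\phi)}{\langle\tau e^{-\psi u}\phi^2\rangle}.\tag{6}$$

The maximum is over unit vectors supported in $D$, and it is attained at some $\phi\ge0$.

Let $A_D$ be the event that $i_1,\dots,i_{T+1}\in D$. Then

$$N^{-1}e^{Tz_D^\pi}\le\mathbb E\big[e^{N\theta Y^\pi};A_D\big]\le Ce^{Tz^\pi_D}.\tag{7}$$

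Indeed, the expectation is $1/N$ times the sum of the entries of the $T$th power of the transfer matrix. That sum is at least the spectral radius of the power. The conjugacy gives the upper bound.

### 4.2 Eigenvalues

The following estimate is proved in the appendix.

**Proposition 2.** *Assume (R). On a set of rewards of probability $1-o(1)$, the following statements hold uniformly in $\pi$ and $D$, for each fixed $\theta$ and $B$.*

*(a) If $\theta>0$ and $\alpha z^\pi\ge-1$, there is a unit vector $\chi\ge0$ with $\|\mathbf 1_W\chi\|=o(1)$ and*

$$\alpha z^\pi\le\frac{\theta^2}2-\frac{\alpha\mathcal E(\chi)}m+o(1).$$

*(b) If $\theta\in\mathbb R$ and $\alpha\lambda(D)\le B$, then*

$$\alpha z_D^{\pi^*}=\frac{\theta^2}2-\frac{\alpha\lambda(D)}m+o(1).$$

### 4.3 Decay rates

Fix rewards for which Proposition 2 holds. Suppose that $\pi$ agrees with $\pi^*$ on $D$ and that $\alpha\lambda(D)$ is bounded. By (7) and part (b),

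$$N^{-1}\ln\mathbb E\big[e^{N\theta Y^\pi}\mid A_D\big]\to\theta^2/2\qquad\text{for all }\theta\in\mathbb R.$$

The Gärtner–Ellis theorem [16, Theorem 2.3.6] therefore gives a conditional large deviation principle with speed $N$ and rate $y^2/2$. The probability of $A_D$ is obtained by taking $\theta=0$ in (7). Thus, for fixed $y>0$,

$$\Pr[A_D,\ Y^\pi>y]=\exp\Big\{-N\Big(\frac{\alpha\lambda(D)}m+\frac{y^2}2+o(1)\Big)\Big\}.\tag{8}$$

Taking $D$ to be the whole space also shows that $Y^{\pi^*}\to0$ in probability.

For any policy, any real $y$ and any $\theta>0$, Markov's inequality and (7) give

$$\Pr[Y^\pi>y]\le Ce^{N(\alpha z^\pi-\theta y)}.\tag{9}$$

## 5 Performance

### 5.1 The learned region

To express that actions resemble coin tosses, we test them against a family $\mathcal W$ of $e^{o(N)}$ vectors in $[-1,1]^N$. The family is arbitrary. It may depend on the rewards, but it must be chosen before the algorithm is run.

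**Theorem 3.** *Assume (R) and fix $\varepsilon>0$. With probability tending to one, there is a set $D$ such that:*

1. *$F(D)\le F_{\min}+\varepsilon$;*
2. *$\pi^{\rm gibbs}$ agrees with $\pi^*$ at all but $\varepsilon N$ states of $D$;*
3. *$\big|\sum_{i\notin D}w_i(a_i^{\rm gibbs}-\frac12)\big|\le\varepsilon N$ for every $w\in\mathcal W$;*
4. *$|v^{\rm gibbs}-V(|D|/N)|\le\varepsilon$.*

*Moreover, $\max_\pi Y^\pi-\sqrt{2(1-F_{\min})\ln2}\to0$ in probability.*

The last statement implies that the winning score tends to $v^*$, however little has been learned.

*Proof.* By passing to subsequences, we may assume that $(1-F_{\min})\ln2$ converges to some $S\ge0$. Take $\varepsilon<1$ and put $\eta=\varepsilon^2/4$.

*A level that is reached.* Suppose that $S>0$, and let $D_0$ minimize $F$. Then $\alpha\lambda(D_0)\le m\ln2$, so (8) applies to the $2^{N-|D_0|}$ policies that agree with $\pi^*$ on $D_0$. For $0<y<\sqrt{2S}$, the expected number of them with $Y^\pi>y$ is at least $e^{N(S-y^2/2-o(1))}$. By independence, at least one exists with probability tending to one. Take $\theta=y$ close to $\sqrt{2S}$.

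If $S=0$, take $\theta>0$ small and $y=-\theta$, and use $Y^{\pi^*}\to0$. In either case we obtain constants $\theta>0$ and $y$ with

$$\Pr[\max_\pi Y^\pi>y]\to1,\qquad\theta y-\theta^2/2\ge S-\eta.\tag{10}$$

*Policies that can reach it.* By (9), the policies with $\alpha z^\pi<-1$ have total probability at most $C2^Ne^{-N(1-\eta)}\to0$ of exceeding $y$.

For every other policy, Proposition 2(a) supplies a vector $\chi$ with $\alpha\mathcal E(\chi)\le B:=m(\theta^2/2+2)$. Let $\operatorname{ent}$ denote binary entropy in nats. Choose $\delta\in(0,1/2)$ so small that

$$2\delta^2\le\varepsilon,\qquad \operatorname{ent}(2\delta^2)+8\delta B\le\eta.$$

For large $N$, Lemma 1 assigns to the policy a set $D\in\mathcal D$ with

$$|D\cap W|\le2\delta^2N,\qquad\alpha\mathcal E(\chi)\ge\alpha\lambda(D)-8\delta B.$$

The first inequality is property 2. It also shows that at most $2^{N-|D|}e^{N\operatorname{ent}(2\delta^2)}$ policies are assigned to a given $D$. By (9), (10) and $m\ge1$, each of them satisfies

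$$\Pr[Y^\pi>y]\le\exp\Big\{-N\Big(\frac{\alpha\lambda(D)}m+S-\eta-8\delta B-o(1)\Big)\Big\}.$$

The sum over the policies assigned to $D$ is therefore at most

$$\exp\big\{-N\big[(F(D)-F_{\min})\ln2-2\eta-o(1)\big]\big\}.\tag{11}$$

If $D$ violates property 1, this is exponentially small, because $\varepsilon\ln2>2\eta$.

Next, for any $D$, count only the assigned policies that violate property 3. By Hoeffding's inequality, the factor $2^{N-|D|}$ may be multiplied by $2|\mathcal W|e^{-2\varepsilon^2N}$. With this factor, (11) is again exponentially small. Summing over the $e^{o(N)}$ members of $\mathcal D$ and using (10) proves properties 1–3.

*The value.* Add the vectors $\mathbf 1$ and $r$ to $\mathcal W$. The family $\mathcal D$ is deterministic, so Hoeffding's inequality and a union bound apply to the rewards. They show that $\sum_Da_i^*$, $\sum_Da_i^*r_i$ and $\sum_{D^c}r_i$ are within $o(N)$ of their means, simultaneously for all $D\in\mathcal D$. Properties 2 and 3 and eq. (2) now give $|v^{\rm gibbs}-V(|D|/N)|\le C\varepsilon$, where $C$ depends only on $\Delta$. Starting from a smaller $\varepsilon$ gives property 4.

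*The score.* The first step gives the lower bound on $\max_\pi Y^\pi$. For the upper bound, take $\theta=y>\sqrt{2S}$ and repeat the count with $2\eta<\min(y^2/2-S,1/2)$. The bracket in (11) gains the term $y^2/2-S$, so the sum over all policies tends to zero. $\square$

The theorem locates the time needed for perfect learning within a factor of two. Recall the parameter $b$ from (5).

**Corollary 4.** *Assume (R). If $\liminf b>1$, then $v^{\rm gibbs}\to v^*$ in probability. If $\limsup b\le b_0<1/2$, then $v^{\rm gibbs}\le V(\frac12+b_0)+o(1)$ with probability tending to one, so the regret stays bounded away from zero.*

*Proof.* Put $x=|D|/N$. A unit vector supported in $D$ has $\langle\phi\rangle^2\le x$, so $\lambda(D)\ge\lambda_1(1-x)$. Thus $F(D)\ge1+(b-1)(1-x)$, and the first claim follows from Theorem 3.

For the second claim, take an eigenvector $\xi$ for $\lambda_1$, with its sign chosen so that it is positive on at most half the states. Since $\mathcal E(\xi_+)\le\langle\xi_+(I-K)\xi\rangle=\lambda_1\|\xi_+\|^2$, we have $F_{\min}\le\frac12+b$. Now use $x\le F(D)$. $\square$

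### 5.2 The torus

Let $\mathbb T$ be the product of $d$ unit circles, with volume normalized to one. Define

$$\Phi(b)=\inf\Big\{\operatorname{vol}\{\phi>0\}+b\int_{\mathbb T}|\nabla\phi|^2:\ \phi\in H^1(\mathbb T),\ \phi\ge0,\ \int_{\mathbb T}\phi^2=1\Big\}.\tag{12}$$

This function is concave, so it is differentiable at all but countably many $b>0$. At such points put

$$x(b)=\Phi(b)-b\,\Phi'(b).$$

The function $x$ is nondecreasing and depends only on $d$. Let $k_d$ be the principal Dirichlet eigenvalue of the Euclidean ball with the same Lebesgue measure as $\mathbb T$.

**Theorem 5.** *On the torus of dimension $d\ge2$, let $T/((m\ln2)Nt_{\rm rel})$ tend to a point $b>0$ at which $\Phi$ is differentiable. Then*

$$v^{\rm gibbs}\to V(x(b))\quad\text{in probability.}$$

*(a) For all sufficiently small $b$,*

$$x(b)=(2k_db/d)^{d/(d+2)},$$

*and the learned region differs from a Euclidean ball of this volume in $o(N)$ states.*

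*(b) There is $b_c\in[16/27,1]$ such that $x(b)=1$ for $b>b_c$, whereas $\sup_{b<b_c}x(b)<1$.*

*Proof.* Identify the states with the cells of a grid in $\mathbb T$. Since $\lambda_1=(1-\cos(2\pi/L))/d$, the ratio $\mathcal E(\phi)/\lambda_1$ is $1+o(1)$ times the squared $L^2$ norm of the gradient formed from difference quotients.

Let $\phi$ be admissible in (12), and let $\phi_L$ consist of its cell averages. Then $\phi_L\to\phi$ in $L^2$. By Jensen's inequality, the discrete gradient of $\phi_L$ has norm at most $\|\nabla\phi\|_2$. For fixed $\delta>0$, the function $(\phi_L-\delta)_+$ has norm at least $1-\delta-o(1)$, and its support has volume at most $\operatorname{vol}\{\phi>0\}+o(1)$. Letting $\delta\to0$ gives $\limsup F_{\min}\le\Phi(b)$.

Conversely, suppose that $F(D_L)-F_{\min}\to0$, and take nonnegative unit vectors attaining $\lambda(D_L)$. Their discrete gradients are bounded in $L^2$. By the Kolmogorov–Riesz criterion, a subsequence converges in $L^2$ and almost everywhere to an admissible $\phi$, and the gradients converge weakly. Along this subsequence,

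$$\int|\nabla\phi|^2\le\liminf\frac{\lambda(D_L)}{\lambda_1},\qquad\operatorname{vol}\big(\{\phi>0\}\setminus D_L\big)\to0.$$

Comparison with the upper bound shows that $\phi$ minimizes (12) and that $D_L\to\{\phi>0\}$ in measure.

Each minimizer gives a supporting line to $\Phi$ at $b$. At a point of differentiability its energy is therefore $\Phi'(b)$, and its volume is $x(b)$. Theorem 3, with $\varepsilon$ tending to zero slowly enough, now gives the limit of $v^{\rm gibbs}$.

(a) In a flat torus, a set of sufficiently small volume has at least the perimeter of a Euclidean ball of equal volume, with equality only for balls [17, Theorem 4.4]. The coarea proof of the Pólya–Szegő inequality then applies to any $\phi$ whose support has small volume $x$; see [18] for this use on tori. It gives $\int|\nabla\phi|^2\ge k_dx^{-2/d}$. Equality forces almost every level set $\{\phi>t\}$ to be a ball [19], and hence also their nested union $\{\phi>0\}$.

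Testing (12) on small balls shows that $\Phi(b)\to0$ as $b\to0$, so minimizers have small volume when $b$ is small. Their supports are consequently balls whose volume minimizes $x+bk_dx^{-2/d}$. This gives the formula.

(b) The function $\Phi$ is nondecreasing and at most one. Let $b_c=\inf\{b:\Phi(b)=1\}$. Then $x(b)=1$ for $b>b_c$.

The Poincaré inequality gives $\int|\nabla\phi|^2\ge1-\operatorname{vol}\{\phi>0\}$, so $b_c\le1$. A single positive arch of $\cos(3y_1/4)$ has volume $2/3$ and normalized energy $9/16$. Hence $\Phi(b)\le\frac23+\frac9{16}b$, and $b_c\ge16/27$.

For $b<b_c$, let a minimizer have mean $\bar\phi$ and vanish on a set of volume $\zeta$. Since $\Phi(b)<1$, we have $b\|\nabla\phi\|_2^2<\zeta$. With $k=2d/(d-1)$, the Sobolev and Poincaré inequalities give

$$\bar\phi\,\zeta^{1/k}\le\|\phi-\bar\phi\|_k\le C\|\nabla\phi\|_2,\qquad1\le\bar\phi^2+\|\nabla\phi\|_2^2.$$

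Thus $\|\nabla\phi\|_2^2\ge c\,\zeta^{1-1/d}$ for some $c=c(d)>0$, and so $\zeta\ge(cb)^d$. Since $x$ is nondecreasing, $\sup_{b<b_c}x(b)\le1-(cb_c)^d$. $\square$

As an illustration, take $\Delta=3/4$ and uniform rewards, as in [1]. Then $V(0)=0.4$, $v^*\approx0.602$ and $m\approx2.65$. In two dimensions, the learned region begins as a disk covering a fraction of about $0.68\sqrt b$ of the states. Perfect learning takes order $N^2$ steps per policy.

### 5.3 Fixed exploration time per state

It remains to examine the limit used in [1].

**Proposition 6.** *On the torus of any dimension $d\ge1$, if $T/N\to\alpha\in(0,\infty)$, then $v^{\rm gibbs}\to V(0)$ in probability.*

*Proof.* Let $r_+$ be the top of the support of $\rho$, and fix $\varepsilon>0$. Since $\rho$ is atomless, there is $\delta\in(0,r_+)$ such that, with probability tending to one, at most $\varepsilon N$ rewards exceed $r_+-\delta$. A walk that visits more than $2\varepsilon N$ states then scores at most $r_+-\delta\varepsilon N/T$.

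Choose a box $\Lambda$ of fixed size, large enough that $\lambda(\Lambda)<\min(1/2,1/(4\alpha))$. With probability tending to one, some translate of $\Lambda$ has all its rewards above $r_+-\delta\varepsilon/(2\alpha)$. There are $2^{N-|\Lambda|}$ policies that mine throughout this translate. By the argument for (7), each stays there with probability at least

$$(1-\lambda(\Lambda))^T/N\ge e^{-N/2}/N.$$

With probability tending to one, at least one does so. The winner therefore visits at most $2\varepsilon N$ states.

To treat the other states, break ties by attaching independent uniform marks to the scores. Let $\Psi$ be the distribution function of the winning marked score, given the rewards. A *record* consists of a path, the actions taken along it, and a mark. It has the same likelihood under every policy consistent with those actions. Given that one such policy produces it, its chance of winning lies between $\Psi(\text{score})$ and $1$.

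Conditional on the winning record, the actions at unvisited states thus have density at most $1/\Psi(\text{score})$ with respect to fair coin tosses. Moreover, $\Psi$ of the winning score is uniform on $[0,1]$. Hoeffding's inequality now places $\mu^{\rm gibbs}$ and $\omega^{\rm gibbs}$ within $2\varepsilon+o(1)$ of $1/2$ and $\bar r/2$. Since $\varepsilon$ was arbitrary, (2) completes the proof. $\square$

## 6 Conclusions

The uniform-jump MDP and the torus MDP assign identical values to all policies. Nevertheless, the first is learned on the scale $T\asymp N$, where the second is not learned at all. Selection favors policies whose mistakes lie in places that their trials never reached, because there are so many such policies. Under (R), the learned fraction of the state space is set by geometry, and the rewards enter only through the time constant $m$.

Three questions remain. Condition (R) fails on the cycle at $\alpha\asymp L^2$, where we expect, but have not proved, that the limiting curve is random. We have not determined the minimizers of (12) between the ball regime and $b_c$, or the exact value of $b_c$. Finally, without transitivity the variance of the return can differ from place to place, so the winner may be drawn to noisy regions as well as to regions that are hard to leave.

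## A Eigenvalues

This appendix proves Proposition 2. We first construct a corrector that absorbs the term of order $\psi$ in (6). We then show that the terms of order $\psi^2$ average to constants.

### A.1 The corrector

Define

$$h=\int_0^\alpha H_tf\,dt,\qquad\Gamma_i=\sum_jK_{ij}(h_j-h_i)^2.$$

Then $(I-K)h=f-H_\alpha f$.

**Lemma 7.** *Assume (R). Let $w_i=w^{(N)}(r_i)$, where the functions $w^{(N)}$ are uniformly bounded. With probability $1-o(1)$,*

$$\|h\|_\infty=o(\sqrt{\alpha G}),\qquad\|H_\alpha f\|_\infty=o(\sqrt{G/\alpha}),\qquad\|H_{3s}w-\mathbb Ew_i\|_\infty=o(1),$$

$$\|\Gamma\|_\infty\le CG\ln N,\qquad\|H_{3s}\Gamma-\gamma\|_\infty=o(G).$$

*Proof.* Let $X$ have independent, centered, uniformly bounded coordinates, and let $k\ge1$. For a vector $c$ and a positive semidefinite matrix $A$, the Hoeffding and Hanson–Wright inequalities [20] give

$$\|c\cdot X\|_{L^k}\le C\sqrt{k\textstyle\sum_ic_i^2},$$

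$$\|X\cdot AX-\mathbb E[X\cdot AX]\|_{L^k}\le C\Big(\sqrt{k\|A\|_{\rm op}\operatorname{tr}A}+k\|A\|_{\rm op}\Big).\tag{13}$$

For any random vector $y$, we also have

$$\big\|\,\|y\|_\infty\big\|_{L^{\ln N}}\le e\max_i\|y_i\|_{L^{\ln N}},\qquad\mathbb E\|H_sy\|_\infty\le e\max_i\|y_i\|_{L^q}.\tag{14}$$

The first inequality bounds a maximum by a sum. The second uses $\|H_sy\|_\infty^q\le p(s)\sum_j|y_j|^q$ and $(Np(s))^{1/q}\le e$.

The squares of the entries in a row of $H_t$ sum to $p(2t)$. Therefore $\mathbb E\|H_tX\|_\infty\le C\sqrt{p(t)\ln N}$ for all $t$. For $t\ge2s$, writing $H_t=H_sH_{t-s}$ gives the bound $C\sqrt{qp(t)}$. Together with (4), this proves the second and third claims. Cauchy–Schwarz gives the first:

$$\mathbb E\|h\|_\infty\le C\sqrt{sG\ln N}+C\sqrt{q\alpha J}=o(\sqrt{\alpha G}).$$

For an interval $U=[t_1,t_2]$, replace $h$ by $\int_UH_tf\,dt$ in the definition of $\Gamma_i$. Let $A_i^U$ be the positive semidefinite matrix of the resulting quadratic form in $f$. Then

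$$\sum_iA_i^U=2(H_{t_1}-H_{t_2})\int_UH_t\,dt.$$

This sum has operator norm at most $2|U|$. By transitivity, the matrices $A_i^U$ have equal traces, each at most $2\int_Up$. For $U=[0,\alpha]$, the same identity gives $\mathbb E\Gamma_i=\gamma$. The fourth claim now follows from (13), (14) and Markov's inequality with exponent $\ln N$.

Finally, $(H_{2s}\Gamma)_i$ is a quadratic form whose matrix $A$ has trace at most $2G$. Splitting the time integral at $2s$ gives

$$A\preceq2p(2s)\sum_jA_j^{[0,2s]}+2\sum_j(H_{2s})_{ij}A_j^{[2s,\alpha]}.$$

Bounding the norm of the last sum by its trace, we get $\|A\|_{\rm op}\le8sp(2s)+4J\le12J$. By (13) and (14),

$$\mathbb E\|H_{3s}\Gamma-\gamma\|_\infty\le C\big(\sqrt{qJG}+qJ\big)=o(G).\qquad\square$$

Fix rewards satisfying Lemma 7 for the three choices $w=\tau^*$, $w=\tau^*(u^*)^2$ and $w=\mathbf 1\{g\le1/\ln N\}$. The rest of the argument is deterministic, and all errors are uniform in $\pi$, $D$ and $\phi$.

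### A.2 Averaging

Call a unit vector $\phi$ *smooth* if $\alpha\mathcal E(\phi)\le(\ln N)^2$. For such $\phi$ and any $w$, Cauchy–Schwarz and $I-H_{3s}\preceq3s(I-K)$ give

$$\big|\langle(w-H_{3s}w)\phi^2\rangle\big|\le\frac{\|w\|_\infty}N\sum_{ij}(H_{3s})_{ij}|\phi_i^2-\phi_j^2|\le2\|w\|_\infty\sqrt{6s\mathcal E(\phi)}\le\frac{5\|w\|_\infty}{(\ln N)^2}.$$

By Lemma 7, every smooth $\phi$ therefore satisfies

$$\begin{aligned}\langle\tau^*\phi^2\rangle&=m+o(1),&\langle\tau^*(u^*)^2\phi^2\rangle&=\kappa+o(1),\\ \langle\Gamma\phi^2\rangle&=\gamma+o(G),&\langle\mathbf 1\{g\le1/\ln N\}\phi^2\rangle&=o(1).\end{aligned}\tag{15}$$

The last estimate uses the absence of atoms in $\rho$.

Now let $\phi$ be any unit vector. Put $\xi=e^{\psi h}$, which is $1+o(1)$ uniformly, and let $\chi$ be $\phi/\xi$ rescaled to unit norm. Expanding the squares verifies that

$$\mathcal E(\phi)=\frac1{2N}\sum_{ij}K_{ij}\xi_i\xi_j\Big(\frac{\phi_i}{\xi_i}-\frac{\phi_j}{\xi_j}\Big)^2+\Big\langle\phi^2\,\frac{\xi-K\xi}\xi\Big\rangle.$$

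Taylor's formula gives

$$\frac{(\xi-K\xi)_i}{\xi_i}=\sum_jK_{ij}\big(1-e^{\psi(h_j-h_i)}\big)=\psi(f-H_\alpha f)_i-\big(\tfrac12+o(1)\big)\psi^2\Gamma_i.$$

Since $\psi H_\alpha f=o(1/\alpha)$ uniformly, we obtain

$$\mathcal E(\phi)-\psi\langle f\phi^2\rangle=(1+o(1))\mathcal E(\chi)-\big(\tfrac12+o(1)\big)\psi^2\langle\Gamma\phi^2\rangle+o(1/\alpha).\tag{16}$$

Apply (16) with $2\psi$ in place of $\psi$, discard the first term on the right, and divide by two. The bound on $\|\Gamma\|_\infty$ yields

$$\mathcal E(\phi)-\psi\langle f\phi^2\rangle\ge\tfrac12\mathcal E(\phi)-\frac{C\ln N}\alpha.\tag{17}$$

### A.3 Proof of Proposition 2

Define

$$Q_z(\phi)=\mathcal E(\phi)+\langle\tau(e^{z-\psi u}-1)\phi^2\rangle.$$

The maximizer in (6) satisfies $Q_z(\phi)=0$ at $z=z_D^\pi$. If some $\phi$ supported in $D$ has $Q_z(\phi)<0$, then $z_D^\pi>z$.

Suppose that $\phi$ is smooth, $\|\mathbf 1_W\phi\|=o(1)$ and $|z|\le C\ln N/\alpha$. Since $\alpha\ge(\ln N)^6$,

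$$e^{z-\psi u}-1=z-\psi u+\tfrac12\psi^2u^2+o(1/\alpha).$$

Off $W$, we have $\tau=\tau^*$ and $u=u^*$. Combining (3), (15), (16) and $\alpha\psi^2(\gamma-\kappa)=m\theta^2$ gives

$$\alpha Q_z(\phi)=(1+o(1))\alpha\mathcal E(\chi)+(m+o(1))\alpha z-\frac{m\theta^2}2+\alpha\psi\langle g\mathbf 1_W\phi^2\rangle+o(1).\tag{18}$$

*Part (a).* Let $z=z^\pi\ge-1/\alpha$, and let $\phi\ge0$ be the maximizer in (6). From $Q_z(\phi)=0$, the inequality $e^t-1\ge t$, and eqs. (3) and (17),

$$\tfrac12\mathcal E(\phi)+z\langle\tau\phi^2\rangle+\psi\langle g\mathbf 1_W\phi^2\rangle\le\frac{C\ln N}\alpha.$$

Each term on the left is at least $-C/\alpha$. Hence $\phi$ is smooth and $|z|\le C\ln N/\alpha$. Using $G\le2s$, we also get

$$\langle g\mathbf 1_W\phi^2\rangle\le C\sqrt{G/\alpha}\,\ln N\le C(\ln N)^{-2}.$$

Splitting $W$ at $g=1/\ln N$ and applying (15) shows that $\|\mathbf 1_W\phi\|=o(1)$. The same then holds for $\chi$.

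Thus (18) applies, with left side zero. Its term involving $g$ is nonnegative, so $\alpha z$ and $\alpha\mathcal E(\chi)$ are bounded. Dropping that term proves (a).

*Part (b).* Here $W$ is empty. Let $\chi$ attain $\lambda(D)$, and let $\phi$ be $\xi\chi$ rescaled to unit norm. By (16) and (17), $\phi$ is smooth. For fixed $\varepsilon>0$, choose $z$ with

$$\alpha z=\frac{\theta^2}2-\frac{\alpha\lambda(D)}m-\varepsilon.$$

Then (18) gives $\alpha Q_z(\phi)=-m\varepsilon+o(1)<0$. This proves the lower bound in (b).

In particular, $\alpha z_D^{\pi^*}$ is bounded below. We may therefore repeat the argument of (a) for the maximizer supported in $D$. The terms involving $W$ vanish, so $\theta$ may be any real number. The resulting $\chi$ is supported in $D$, and hence $\mathcal E(\chi)\ge\lambda(D)$. This proves the upper bound. $\square$
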